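# An Algebraic L² Rate for a Regularized Proximal Gradient Method in Dynamic Optimal Transport with Bounded BV Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lai, Li and Osher solve dynamic mean field planning by FISTA on a staggered grid and analyze the error under smoothness assumptions on the iterates. This paper treats the degenerate case, optimal transport, assuming only that the two marginals are bounded densities of bounded variation on a cube. Vacuum and discontinuous transport maps are allowed. After an explicit regularization of the objective, $O(1/h)$ iterations on a grid of size $h$ give both the density and the momentum with $L^2$ error $O(h^{1/6})$ in dimensions one and two. Every exponent below $1/6$ holds in dimension three, and every exponent below $1/8$ in higher dimensions. The proof rests on an inequality that bounds the $L^2$ error of a feasible flow by its excess norm and a power of its excess action. This power is optimal in dimensions one and two. In those dimensions, and for the same data, planning with congestion $\lambda\rho^2/2$ converges to optimal transport at the sharp $L^2$ rate $\lambda^{1/4}$ for the density.

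## 1. Introduction

Let $\Omega=[0,1]^D$ and $Q=(0,1)\times\Omega$. A mean field planning (MFP) problem with quadratic congestion reads

$$\min_{(\rho,m)\in\mathcal C(\rho_0,\rho_1)}\ \mathcal Y(\rho,m)+\frac\lambda2\int_Q\rho^2,\qquad \mathcal Y(\rho,m)=\int_Q L(\rho,m).\tag{1.1}$$

Here $L=|m|^2/(2\rho)$ for $\rho>0$, $L(0,0)=0$, and $L=+\infty$ otherwise. The set $\mathcal C(\rho_0,\rho_1)$ consists of the $L^1$ weak solutions of $\partial_t\rho+\operatorname{div}m=0$ with zero boundary flux and end values $\rho_0,\rho_1$. For $\lambda=0$ this is dynamic optimal transport (OT) [3].

Yu, Lai, Li and Osher [25] apply FISTA [2] to such problems on the staggered grid of [21], and ask how far the computed pair $(\rho,m)$ is from the true one in $L^2$. They compare discrete and continuous iterates, assuming that the continuous ones are $C^2$ and that both stay where $\nabla L$ is Lipschitz. Their constant grows with the iteration number, as does the one in a recent analysis on surfaces [14]. The assumptions exclude vacuum and jumps, which are typical for images.

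Other analyses of dynamic OT concern weaker quantities or smoother solutions. The results of [5, 19] with rates require a smooth positive solution. Lavenant [16] proves weak convergence for arbitrary measures. Ishida and Lavenant [13] obtain the rate $\sqrt h$ for the cost of another scheme, and rates for the velocity under further hypotheses. Stability estimates for plans and maps, such as [17, 24], control the interpolating density only weakly. The difficulty, pointed out in [16], is that $L$ is homogeneous of degree one, so a rate for the cost gives no immediate rate for the solution. Indeed, rapid oscillations of the density cost almost nothing. We know of no earlier algebraic rate for the density in a strong norm that allows vacuum and assumes nothing about the solution.

The inequality proved here is a variational source condition in the sense of [12]. It rests on a quantitative partial regularity estimate for the transport map. That estimate follows the perturbative approach of Caffarelli [4] and De Philippis and Figalli [7], and its decay step is an $L^1$-data version of the one of Goldman and Otto [10]. Concavity of the determinant has been used to control Hessians in [6, 15], for convex or log-concave targets. The additional step taken here is to count, scale by scale, the mass on which the map is far from affine, with no convexity or lower bound on the data.

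**Contributions.** For bounded BV marginals on the cube:

1. We prove an algebraic $L^2$ error bound for the algorithm of [25] applied to a regularized objective. It is uniform over all sufficiently late iterations and needs no relation between the time and space steps.
2. We prove a stability inequality for feasible flows. Its exponent is optimal for $D\le2$ and arbitrarily close to optimal for $D=3$.
3. We find the sharp rate of the limit $\lambda\to0$ in (1.1) for $D\le 2$.

We do not claim that the exponent in $h$ is optimal, or that minimizers of the unregularized discrete problem converge in norm.

**Organization.** Section 2 collects known facts, and Section 3 describes the algorithm. Section 4 states and proves the main results. Section 5 proves sharpness, and Section 6 concludes.

## 2. Review

Let $\rho_0,\rho_1\le K$ be probability densities on $\Omega$, extended by zero. Write $u^*=(\rho^*,m^*)$ for the OT solution and $\mathcal Y^*=\mathcal Y(u^*)$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $D$, $K$ and the exponents chosen below. We put $\vartheta=t(1-t)$.

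**The optimal map.** Let $T=\nabla\varphi$ be the Brenier map. Choose $\varphi$ with subgradients in $\Omega$ and then add $\operatorname{dist}(\cdot,\Omega)^2$. This leaves $T$ unchanged on $\Omega$. It makes $\varphi$ and $\varphi^*$ finite and locally Lipschitz, with bounds independent of the data.

By [18], $\rho_0$-almost every $x$ is *regular*. This means that $\varphi$ has an Alexandrov Hessian $A=A(x)>0$, that $x$ and $Tx$ are Lebesgue points of $\rho_0$ and $\rho_1$, and that $\rho_0(x)=\rho_1(Tx)\det A>0$. With $X_t=(1-t)\,\mathrm{id}+tT$ and $A_t=(1-t)I+tA$, we have

$$\rho_t^*(X_tx)=\rho_0(x)/\det A_t\le K.$$

We use this representative of $\rho_t^*$, and set it to zero elsewhere.

Put $\Lambda=\max(\|A\|,\|A^{-1}\|)^{1/2}$. The measures $\Delta\varphi$ and $\Delta\varphi^*$ have bounded mass on $\Omega$, so

$$\int\rho_0\Lambda^2\lesssim1.\tag{2.1}$$

Let $t\le1/2$ and let $a_i$ be the eigenvalues of $A$. The eigenvalues of $A_t$ are at least $\max(1/2,ta_i)$, and $\rho_0\le K\min(1,\det A)$. Therefore

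$$\rho_t^*(X_tx)\|A_t\|\lesssim1,\qquad \rho_t^*(X_tx)\Lambda^2\lesssim t^{-\max(1,D-1)}.\tag{2.2}$$

For $0<t<1$, each $y\in\mathbb R^D$ equals $(1-t)y_0+ty_1$ for exactly one pair with $y_1\in\partial\varphi(y_0)$ [1]. The velocity $v(t,y)=y_1-y_0$ is $1/\vartheta$-Lipschitz in $y$ and locally bounded uniformly in $t$. Moreover $m^*=\rho^*v$.

**The Fenchel gap.** Let $\Gamma(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y\ge0$. For every $k\in\mathbb R^D$,

$$\Gamma(x,y)\ge y\cdot k-\varphi(x+k)+\varphi(x).\tag{2.3}$$

Set $\operatorname{osc}_s(x)=\operatorname{diam}\partial\varphi(\overline B_s(x))$. The interior gradient bound for convex functions and the Poincaré inequality [8] give $\operatorname{osc}_s(x)\lesssim s^{1-D}\Delta\varphi(B_{3s}(x))$. Together with (2.3), this yields

$$|y-Tx|\le\Gamma(x,y)/s+\operatorname{osc}_s(x),\qquad\int\rho_0\operatorname{osc}_s\lesssim s.\tag{2.4}$$

The same holds for $\varphi^*$ and $\rho_1$.

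**Interior estimates** [9]. Suppose that $w$ is a convex Alexandrov solution of $\det D^2w=1$ in a convex domain between $B_1$ and $B_D$, with zero boundary values. Then $w$ is smooth inside and $|\min w|\asymp1$. On $\{w\le\frac12\min w\}$ we have $D^2w\asymp I$ and $|D^3w|\lesssim1$.

**Decomposition into curves** [23]. Let $u$ be a compactly supported vector measure whose divergence is the difference of two mutually singular probability measures. Then $u=c+\mathbb E[\gamma]$, where $\operatorname{div}c=0$ and $[\gamma]$ is the tangent measure of a random Lipschitz curve. The endpoints of $\gamma$ have those two measures as their laws. There is no cancellation: $|u|=|c|+\mathbb E|[\gamma]|$, and $|[\gamma]|$ is arclength. Hence the integral of a positively one-homogeneous function of $u$ splits in the same way.

## 3. Algorithm

### 3.1. The regularized cost

Fix $V=2\sqrt D+2$ and define

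$$L_V(\rho,m)=\sup_{-V^2/2\le p\le-|q|^2/2}(p\rho+q\cdot m)=\begin{cases}|m|^2/(2\rho),&|m|<V\rho,\\ V|m|-V^2\rho/2,&\text{otherwise.}\end{cases}\tag{3.1}$$

This function is nonnegative, sublinear and Lipschitz, and $L_V\le L$. In the spirit of [20], smooth it by appending one coordinate to $m$:

$$Y_\delta(\rho,m)=L_V\big(\rho,(m,\delta)\big).$$

Then $Y_\delta$ is convex and $0\le Y_\delta-L_V\le V\delta$. Its gradient is

$$\nabla Y_\delta=\Big(-\frac{|m|^2+\delta^2}{2\hat\rho^2},\ \frac m{\hat\rho}\Big),\qquad\hat\rho=\max\Big(\rho,\frac{\sqrt{|m|^2+\delta^2}}V\Big).$$

Differentiating in each of the two regions shows that this gradient is $V(1+V^2)/\delta$-Lipschitz. As in [25], no cubic equation has to be solved.

### 3.2. Discretization and iteration

Divide $Q$ into boxes with sides $\Delta_0,\dots,\Delta_D$, where the index $0$ denotes time, and let $h=\max_d\Delta_d$. The unknown $U=(P,M)$ has one value on each interior face. Faces at $t=0,1$ carry the cell averages of $\rho_0,\rho_1$, and lateral boundary faces carry zero. Put $\|U\|^2=(\prod_d\Delta_d)\sum|U_f|^2$, summed over interior faces.

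Let $u_U$ be the field whose $d$-th component interpolates linearly, in each box, between the two faces normal to direction $d$. Let $\bar u_U$ be its average on each box. Direct integration gives

$$\|U\|^2/3\le\|u_U\|_2^2\le\|U\|^2+Ch.\tag{3.2}$$

The constraint set $\mathcal C_h$ is defined by $\operatorname{div}_{t,x}u_U=0$. Projection onto it takes one discrete Poisson solve [25]. The objective is

$$\mathcal F(U)=\int_QY_\delta(\bar u_U)+\frac\theta2\|U\|^2.$$

Start from $U^{(0)}=\widehat U^{(0)}=\mathbf 1$ and $\tau_0=1$. With $\eta=\delta/(2V^3)$, iterate

$$\begin{aligned}U^{(k+1)}&=\operatorname{Proj}_{\mathcal C_h}\big(\widehat U^{(k)}-\eta\nabla\mathcal F(\widehat U^{(k)})\big),\qquad \tau_{k+1}=\tfrac12\Big(1+\sqrt{1+4\tau_k^2}\Big),\\ \widehat U^{(k+1)}&=U^{(k+1)}+\frac{\tau_k-1}{\tau_{k+1}}\big(U^{(k+1)}-U^{(k)}\big).\end{aligned}\tag{3.3}$$

The gradient is taken for the norm $\|\cdot\|$, and it is $1/\eta$-Lipschitz when $\delta,\theta\le1$. If $U^\star$ minimizes $\mathcal F$ on $\mathcal C_h$, then [2, Theorem 4.4] gives

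$$\mathcal F(U^{(k)})-\mathcal F(U^\star)\le\frac{2\|U^{(0)}-U^\star\|^2}{\eta(k+1)^2}.\tag{3.4}$$

## 4. Convergence

**Assumption 4.1.** The probability densities $\rho_0,\rho_1$ vanish outside $\Omega$, and satisfy $\rho_i\le K$ and $|D\rho_i|(\mathbb R^D)\le K$. The exponent $\alpha$ is fixed as follows:

$$\alpha=\tfrac13\ \ (D\le2),\qquad0<\alpha<\tfrac13\ \ (D=3),\qquad0<\alpha<\tfrac14\ \ (D\ge4).$$

This assumption is in force throughout the section.

**Theorem 4.2.** *Under Assumption 4.1, let $h\le\delta\le1/16$ and $\theta=\delta^{1-\alpha}$. For every $k\ge1/\delta$, the iterate $U=U^{(k)}$ of (3.3) satisfies*

$$\|u_U-u^*\|_{L^2(Q)}\le C\delta^{\alpha/2},\qquad\Big|\int_QL_V(\bar u_U)-\mathcal Y^*\Big|\le C\delta,$$

*where $C=C(D,K,\alpha)$.*

The choice $\delta=h$ gives the rates in the abstract. The iterates conserve mass exactly, but their densities may take negative values. The continuous counterpart of the theorem is the following.

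**Theorem 4.3.** *Under Assumption 4.1, let $(\rho,m)\in\mathcal C(\rho_0,\rho_1)$ and $G=\mathcal Y(\rho,m)-\mathcal Y^*$. Then*

$$\begin{aligned}\|\rho-\rho^*\|_2^2&\le4\big(\|\rho\|_2^2-\|\rho^*\|_2^2\big)+CG^\alpha,\\ \|m-m^*\|_2^2&\le4\big(\|m\|_2^2-\|m^*\|_2^2\big)+CG^\alpha.\end{aligned}\tag{4.1}$$

**Corollary 4.4.** *Under Assumption 4.1, the optimal density $\rho^\lambda$ of (1.1) satisfies $\|\rho^\lambda-\rho^*\|_2\le C\lambda^{\alpha/(2-2\alpha)}$. For $D\le2$ the exponent is $1/4$.*

*Proof.* Comparison with $u^*$ gives $\|\rho^\lambda\|_2^2-\|\rho^*\|_2^2\le-2G/\lambda$. By (4.1), the squared error is at most $CG^\alpha-8G/\lambda\lesssim\lambda^{\alpha/(1-\alpha)}$. ∎

The proofs of the theorems have four parts. We first measure how close $T$ is to an affine map at each scale, and then transfer this information to $\rho_t^*$. Next we compare a nearly optimal flow with $u^*$ along curves. Finally we construct a discrete competitor.

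### 4.1. Flatness of the transport map

A *triple* $(w,f,g)$ consists of a finite superlinear convex function with $w\ge w(0)=0$, and nonnegative integrable functions with $(\nabla w)_\#f=g$. Define

$$F=\int_{B_1}\big(|f-1|+|g-1|\big),\qquad d^2=\int_{B_2}|\nabla w-\xi|^2+F,\qquad e^2=\min_{N,b}\int_{B_2}|\nabla w-N\xi-b|^2.$$

The minimum is over $b\in\mathbb R^D$ and symmetric $N>0$ with $\det N=1$.

We shall use a standard consequence of monotonicity. If $E=\int_{B_{1.9}}|\nabla w-\xi|^2$ is small and $\omega\in\partial w(\xi)$, then

$$|\omega-\xi|\lesssim E^{1/(D+2)}\quad\text{whenever }\xi,\ \omega\text{ or }\tfrac12(\xi+\omega)\text{ lies in }B_{3/2}.\tag{4.2}$$

To see this, let $|\xi|\le1.7$ and $a=\min(|\omega-\xi|,0.1)$. Monotonicity gives $|\nabla w-\mathrm{id}|\gtrsim a$ on a ball of radius comparable to $a$, placed at distance $a/4$ from $\xi$ in the direction $\omega-\xi$. If $|\xi|>1.7$, comparison with the point $1.7\xi/|\xi|$ gives $\omega\cdot\xi/|\xi|>3/2$.

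In particular, when $d$ is small, $w,w^*\le1$ on $B_{9/8}$. Consequently

$$w,w^*\le1\text{ on }B_1,\qquad w,w^*\ge|\cdot|-1\text{ on }\mathbb R^D.\tag{4.3}$$

**Lemma 4.5.** *There is $\kappa=\kappa(D)\in(0,1/12)$ with the following property for all sufficiently small $\varepsilon_0$. If $d\le\varepsilon_0$, then the rescaled triple $(\kappa^{-2}w(\kappa\,\cdot),f(\kappa\,\cdot),g(\kappa\,\cdot))$ has excess $e'\le\kappa^{3/4}(e+\sqrt F)$.*

*Proof.* An optimal pair satisfies $|N-I|+|b|\lesssim\varepsilon_0$. The substitution $(\xi,\omega)\mapsto(N^{1/2}\xi,N^{-1/2}(\omega-b))$ preserves volumes and gradients of convex functions. We may therefore assume $N=I$ and $b=0$, with $B_{1.9},B_{0.9}$ in place of $B_2,B_1$. Put $q=w-|\xi|^2/2$.

On $\{f>0\}$ we have $f=g(\nabla w)\det D^2w$ almost everywhere. Hence, almost everywhere,

$$(1-\det D^2w)_+\le|1-f|+|g(\nabla w)-1|\det D^2w.$$

The integral of the right side over $B_{1/2}$ is at most $F$. Since $\Delta w\ge D(\det D^2w)^{1/D}$ as measures, the negative part of $\Delta q$ has mass $O(F)$ there.

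Take a cutoff $0\le\chi\in C_c^\infty(B_{0.4})$ equal to one on $B_{1/3}$. By (4.2) and Taylor's formula,

$$\int\chi\,d\Delta q=-\int\nabla\chi\cdot\nabla q=-\int f\,\big(\chi(\nabla w)-\chi\big)+O(e^2+F)=O(e^2+F).$$

Thus $|\Delta q|(B_{1/3})\lesssim e^2+F$. Write $q=q_1+q_2$, where $q_1$ is the Newtonian potential of $\Delta q$ restricted to $B_{1/3}$. Then $q_2$ is harmonic in $B_{1/3}$, and

$$\|\nabla q_1\|_{L^1(B_1)}\lesssim e^2+F,\qquad\|\nabla q_2\|_{C^2(B_{1/4})}\lesssim e+F.$$

By (4.2), $|\nabla q_1|\lesssim\varepsilon_0^{2/(D+2)}$ on $B_{1/4}$. Hence

$$\int_{B_{1/4}}|\nabla q_1|^2\lesssim\varepsilon_0^{2/(D+2)}(e^2+F).$$

The matrix $N'=\exp D^2q_2(0)$ has determinant one. Compare $\nabla w$ with $N'\xi+\nabla q_2(0)$ on $B_{3\kappa}$, and undo the substitution. This gives

$$e'^2\lesssim\big(\kappa^2+\kappa^{-D-2}\varepsilon_0^{2/(D+2)}\big)(e^2+F).$$

Choose first $\kappa$ and then $\varepsilon_0$. ∎

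We fix $\kappa$ and a small $\varepsilon_0=\varepsilon_0(D)$. The next lemma passes from one scale to larger ones. For $0<\sigma\le1/8$, define

$$S_\sigma(w)=\{\xi:\ w\le1/\sigma\text{ on }B_\sigma(\xi)\}.$$

If $d\le\varepsilon_0$, this set contains $B_1$, and on it $|\xi|\le1+1/\sigma$ and $|\partial w|\le\sigma^{-2}$. The same is true for $w^*$. Let $\beta=\beta^0(w,f,g)+\beta^0(w^*,g,f)$, where

$$\beta^0(w,f,g)=\int_{S_\sigma(w)}|f-1|+\big|\{\xi\in S_\sigma(w):\ f(\xi)\ge\tfrac12,\ g(\nabla w(\xi))>2\}\big|.$$

Then $F\le\beta$. The second term in $\beta^0$ prevents concentration of mass in the limit below.

**Lemma 4.6.** *Given $R,\varepsilon_1>0$, there is $\sigma$ with the following property. If $d\le\varepsilon_0$ and $\beta\le\sigma$, then some symmetric $N>0$ with $\det N=1$ satisfies*

$$\int_{B_R}\big(|\nabla w-N\xi|^2+|f-1|+|g-1|\big)\le\varepsilon_1^2.$$

*Proof.* Suppose that triples $(w_n,f_n,g_n)$ violate this with $\sigma_n\to0$. Along a subsequence, $w_n$ and $w_n^*$ epi-converge to conjugate convex functions $w,w^*$ satisfying (4.3) [22]. Let $O,O^*$ be the interiors of their domains. On these sets the functions converge locally uniformly and their gradients converge almost everywhere.

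Each compact $Z\subset O$ eventually lies in $S_{\sigma_n}(w_n)$. Hence $f_n\to1$ in $L^1_{\rm loc}(O)$, and likewise $g_n\to1$ in $L^1_{\rm loc}(O^*)$. For $0\le\chi\in C_c(\mathbb R^D)$, the second term of $\beta^0$ gives

$$\int_Z\chi(\nabla w)\le\limsup_n\int\chi\min(g_n,2)\le\int_{O^*}\chi+2\int_{\mathbb R^D\setminus O^*}\chi.$$

Now $\nabla w$ takes values in $\overline{O^*}$, and $|\partial O^*|=0$. Therefore $(\nabla w)_\#1_O\le1_{O^*}$, and symmetrically $(\nabla w^*)_\#1_{O^*}\le1_O$. It follows that

$$|\partial w(Z)|\le|Z|\ \text{ for every compact }Z,\quad\text{with equality if }Z\subset O.\tag{4.4}$$

We claim that each compact set $\{w\le a\}$ lies in $O$. Let $w(\xi_0)\le a$ and $\omega_0\in\partial w(\xi_0)$. For $0\le s\le1/2$ and $|z|\le1/4$, put $\Phi(\xi)=w(\xi)-(s\omega_0+z)\cdot\xi$. By (4.3), whenever $w(\xi)>3a+2$,

$$\Phi(\xi)-\Phi(\xi_0)\ge(1-s)\big(w(\xi)-w(\xi_0)\big)-\tfrac14|\xi-\xi_0|>0.$$

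So $\partial w(\{w\le3a+2\})$ contains all the vectors $s\omega_0+z$. They fill a volume $\gtrsim|\omega_0|$, and (4.4) bounds $|\omega_0|$ in terms of $a$.

Suppose now that $\xi_0\in\partial O$ and $w(\xi_0)\le a$. The subgradients at $s\xi_0$ remain bounded as $s\uparrow1$, so $\partial w(\xi_0)$ is nonempty. It then contains a ray normal to $O$, contradicting the bound. This proves the claim.

Thus $\det D^2w=1$ in $\{w<a\}$, with $w=a$ on the boundary. Normalize this set by John's lemma and apply the interior estimates of Section 2. The Hessian bound at the origin shows that the normalizing map has all singular values comparable to $\sqrt a$, with constants depending on $D^2w(0)$. Hence $|D^3w|\le C(w)a^{-1/2}$ on $\{w\le a/2\}$.

Letting $a\to\infty$ shows that $w$ is quadratic on $O$. By the claim, $O=\mathbb R^D$, and then $O^*=\mathbb R^D$. The convergence of the triples now contradicts their choice. ∎

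For a regular point $x$ and $r>0$, consider the triple

$$\begin{gathered}w(\xi)=\frac{\varphi(x+rA^{-1/2}\xi)-\varphi(x)-r\,Tx\cdot A^{-1/2}\xi}{r^2},\\ f(\xi)=\frac{\rho_0(x+rA^{-1/2}\xi)}{\rho_0(x)},\qquad g(\omega)=\frac{\rho_1(Tx+rA^{1/2}\omega)}{\rho_1(Tx)}.\end{gathered}\tag{4.5}$$

Let $\mathcal R_r$ be the set of regular $x$ for which (4.3) holds, and put $S(x)=x+rA^{-1/2}S_\sigma(w)$. These sets can be very eccentric, but their overlap is controlled.

**Lemma 4.7.** *If $x_1,x_2\in\mathcal R_r$ and $S(x_1)\cap S(x_2)\neq\emptyset$, then $A(x_2)\le C_\sigma A(x_1)$. Moreover, for every measurable $H\ge0$,*

$$\int_{\mathcal R_r}\int_{S_\sigma(w)}H(x+rA^{-1/2}\xi)\,d\xi\,dx\le C_\sigma\int H.$$

*Here $C_\sigma$ depends only on $D$ and $\sigma$.*

*Proof.* Let $z$ be a common point. For $|\xi|<\sigma$ and $|\omega|<1$, put

$$k=rA(x_1)^{-1/2}\xi,\qquad y_\pm=Tx_2\pm rA(x_2)^{1/2}\omega.$$

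The coordinates at $x_1$ give $\varphi(z+k)+\varphi(z-k)-2\varphi(z)\le2r^2/\sigma$. The coordinates at $x_2$ and (4.3) give $\Gamma(z,y_\pm)\le C_\sigma r^2$. Add (2.3) for $(y_+,k)$ and $(y_-,-k)$ to obtain $k\cdot(y_+-y_-)\le C_\sigma r^2$. Thus $\|A(x_1)^{-1/2}A(x_2)^{1/2}\|\le C_\sigma$.

The double integral equals

$$\int H(z)\int_{\{x\in\mathcal R_r:\ z\in S(x)\}}r^{-D}\sqrt{\det A(x)}\,dx\,dz.$$

For fixed $z$, all the matrices in the inner integral are comparable to any one of them, say $A'$. All its points lie in $z+C_\sigma rA'^{-1/2}B_1$. The inner integral is therefore bounded. ∎

Let $r_j=\kappa^j$ for $j\in\mathbb Z$, and let $d_j,e_j,F_j,\beta_j$ be the quantities of the triple (4.5) at scale $r_j$. Regularity gives $d_j\to0$ as $j\to\infty$. As $j\to-\infty$ we have $\int f\to0$, so $d_j>\varepsilon_0$. Hence there is a smallest $J=J(x)$ such that $d_j\le\varepsilon_0$ for all $j\ge J$. Set

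$$\bar d_j(x)=d_j(x)\ \text{ if }j\ge J(x),\qquad\bar d_j(x)=1\ \text{ otherwise.}$$

At every scale with $j\ge J$, (4.2) gives $w(\xi)\le|\xi|^2$ for $\kappa\le|\xi|\le1$. Consequently

$$\varphi(x+k)-\varphi(x)-Tx\cdot k\le k\cdot Ak\qquad\text{if }|A^{1/2}k|\le r_{J(x)}.\tag{4.6}$$

**Proposition 4.8.** *For $1<p<2$ and every $j$,* $\displaystyle\int\rho_0\Lambda^{-p}\bar d_j^{\,2}\lesssim r_j$.

*Proof.* **A pointwise bound.** Let $(N_j,b_j)$ attain $e_j$. Comparing consecutive scales gives

$$|N_j-N_{j+1}|+|b_j-\kappa b_{j+1}|\lesssim e_j+e_{j+1}.$$

Also $(N_j,b_j)\to(I,0)$. Therefore, for every $j$,

$$d_j\lesssim\sqrt{F_j}+\sum_{i\ge j}e_i.\tag{4.7}$$

For $j\ge J$, Lemma 4.5 gives

$$e_{j+1}\le\kappa^{3/4}\big(e_j+\sqrt{\beta_j}\big).\tag{4.8}$$

These constants do not depend on $\sigma$. Take $\sigma$ from Lemma 4.6, with $R=2/\kappa$ and a small $\varepsilon_1=\varepsilon_1(D)$.

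Suppose that $\sum_{i\ge J}\sqrt{\beta_i}\le\min(\sqrt\sigma,\varepsilon_1)$. Lemma 4.6 then gives $e_{J-1}+e_J+\sqrt{F_{J-1}}\lesssim\varepsilon_1$. By (4.7) and (4.8), $d_{J-1}\lesssim\varepsilon_1$. For small $\varepsilon_1$ this contradicts the definition of $J$. Hence

$$\sum_{i\ge J}\sqrt{\beta_i}\gtrsim1.\tag{4.9}$$

We deduce that, for all $j$,

$$\bar d_j\lesssim\sum_{i\ge J}\min\{1,(r_j/r_i)^{3/4}\}\sqrt{\beta_i}.\tag{4.10}$$

For $j<J$ this is (4.9). For $j\ge J$, (4.7) and (4.8) give the right side plus the term $(r_j/r_J)^{3/4}$. That term is absorbed by (4.9), since every coefficient in the sum is at least $(r_j/r_J)^{3/4}$.

**The integral of the data term.** For $r=r_i$ and $\nu=0,1$, define

$$H_\nu(x)=\sum_{n\ge0}\frac{2^{-np}}{|B_{2^nr}|}\int_{B_{2^nr}}|\rho_\nu(x+z)-\rho_\nu(x)|\,dz.$$

The BV bound and $p>1$ give $\int H_\nu\lesssim r$. Averaging the triangle inequality over an intermediate point gives an estimate of Hajłasz type [11]:

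$$|\rho_\nu(x)-\rho_\nu(x')|\lesssim(1+|x-x'|/r)^p\big(H_\nu(x)+H_\nu(x')\big).$$

Put $H=H_0+\rho_0\,(H_1/\rho_1)\circ T$. Then $\int H\lesssim r$.

Let $i\ge J(x)$, $\xi\in S_\sigma(w)$ and $x'=x+rA^{-1/2}\xi$. We have $|x'-x|+|Tx'-Tx|\lesssim r\Lambda$. It follows that

$$\rho_0(x)|f(\xi)-1|\lesssim\Lambda^p\big(H(x)+H(x')\big).$$

If $f(\xi)\ge1/2$ and $g(\nabla w(\xi))>2$, then $\rho_0(x)\le2\rho_0(x')$ and

$$\rho_1(Tx)\le\tfrac12\rho_1(Tx')\lesssim\Lambda^p\big(H_1(Tx)+H_1(Tx')\big).$$

Multiplying the last inequality by $\rho_0(x)/\rho_1(Tx')$ gives $\rho_0(x)\lesssim\Lambda^p(H(x)+H(x'))$. Integrating both estimates in $\xi$, we obtain

$$\rho_0(x)\Lambda^{-p}\beta^0(w,f,g)\lesssim H(x)+\int_{S_\sigma(w)}H(x+rA^{-1/2}\xi)\,d\xi.$$

Now apply Lemma 4.7. The other half of $\beta$ is treated by exchanging the marginals, which preserves $\Lambda$ and (4.3). We conclude that

$$\int_{\{J\le i\}}\rho_0\Lambda^{-p}\beta_i\lesssim r_i.$$

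Minkowski's inequality in (4.10) finishes the proof, because $\sum_i\min\{1,(r_j/r_i)^{3/4}\}\sqrt{r_i}\lesssim\sqrt{r_j}$. ∎

### 4.2. Oscillation of the interpolating density

Fix $0<t\le1/2$ and $r=r_j\le1$. Write $\mu=\rho_t^*$ and

$$\mathcal E_t(r)=r+\int\rho_0(x)\,\mu(X_tx)\,\bar d_j(x)^2\,dx.$$

Proposition 4.8 gives

$$\mathcal E_t(r)\lesssim\begin{cases}r\,t^{-p/2},&D\le2,\\ r\,t^{-p},&D=3,\\ r^{2/(2+p)},&D\ge4.\end{cases}\tag{4.11}$$

For the first two lines use (2.2) and $\mu\Lambda^p\lesssim(\mu\Lambda^2)^{p/2}$. For the third, split the integral at $\Lambda=r^{-1/(2+p)}$ and use (2.1).

**Lemma 4.9.** *If $|z|\le r\sqrt\vartheta/4$, then $\|\mu(\cdot+z)-\mu\|_2^2\lesssim\mathcal E_t(r)$.*

*Proof.* Call $y=X_tx$ *good* if $j\ge J(x)$. Put $\bar d(y)=d_j(x)$ at good points and $\bar d(y)=1$ elsewhere. For good $y$, define the ellipsoid

$$E_y=y+rA_tA^{-1/2}B_{1/4}.$$

It contains the ball of radius $r\sqrt\vartheta/2$ about $y$.

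**A local estimate.** We first show that

$$\int_{E_y}\big(\sqrt\mu-\sqrt{\mu(y)}\big)^2\lesssim\mu(y)\,|E_y|\,\bar d(y)^2.\tag{4.12}$$

Parametrize the graph of $\partial w$ by its midpoint $\zeta$, as in [1], so that $\xi=\zeta-Z(\zeta)$ and $\omega=\zeta+Z(\zeta)$. The map $Z$ is $1$-Lipschitz and $N=DZ$ is symmetric. By the area formula, the transport plan has the following density in this coordinate:

$$a=f(\xi)\det(I-N)=g(\omega)\det(I+N).$$

Put $b=|f(\xi)-1|\det(I-N)+|g(\omega)-1|\det(I+N)$. Then $\int_{B_{3/4}}b\le F$ by (4.2), and

$$a\le\sqrt{\det(I-N^2)}+b\le1-\tfrac12\|N\|^2+b.$$

Let $0\le\chi\in C_c^\infty(B_{3/4})$ equal one on $B_{1/2}$. Taylor's formula at the midpoint gives

$$\int\chi a=\tfrac12\int\chi(f+g)+O(d^2)=\int\chi+O(d^2).$$

These two facts imply $\int_{B_{1/2}}\|N\|^2\lesssim d^2$.

At time $t$, the graph point with coordinate $\zeta$ is located at

$$y+rA_tA^{-1/2}\big(\zeta+\Theta Z(\zeta)\big),\qquad\Theta=A_t^{-1}\big(tA-(1-t)I\big).$$

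Since $\|\Theta\|<1$, the map $\mathrm{id}+\Theta Z$ is a bi-Lipschitz bijection. By (4.2), the preimage of $B_{1/4}$ lies in $B_{1/2}$. Its Jacobian is $\mathcal J=1+O(\|N\|)$, and $\mu/\mu(y)=a/\mathcal J$ at corresponding points. Thus (4.12) follows from

$$\int_{B_{1/2}}\big(\sqrt a-\sqrt{\mathcal J}\big)^2\lesssim\int_{B_{1/2}}\big(b+\|N\|^2\big)\lesssim d^2.$$

**A covering.** If $E_y$ and $E_{y'}$ meet, a common point comes from a graph point with $\xi\in B_1$ in both coordinate systems. Lemma 4.7 with $\sigma=1/8$ shows that the two Hessians are comparable. So are the matrices

$$A_tA^{-1}A_t=(1-t)^2A^{-1}+2\vartheta I+t^2A.$$

Hence $E_y-y\subset C_0(E_{y'}-y')$, where $C_0\ge1$ depends only on $D$.

Let $s=1/(8C_0^2)$, and let $sE_y$ denote dilation about the center. Choose a maximal disjoint family $sE_{y_i}$ with good centers. In each member choose a good point $y_i'$ with

$$\bar d(y_i')^2\le r+\inf_{sE_{y_i}}\bar d^{\,2}.$$

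Write $E_i=E_{y_i'}$ and $\mu_i=\mu(y_i')$. For every good $y$, the set $sE_y$ meets some $sE_{y_i}$. It then lies in $\frac12E_i$ and has comparable volume.

Because $\varepsilon_0$ is small, (4.12) shows that $\mu$ is within a factor two of $\mu(y)$ on two thirds of $sE_y$. The same holds with $\mu_i$ in place of $\mu(y)$. Hence $\mu(y)\le4\mu_i$. Taking $y=y_i$ also gives $\int_{sE_{y_i}}\mu^2\gtrsim\mu_i^2|E_i|$.

Since $\frac12E_i+z\subset E_i$, we obtain

$$\begin{aligned}\int_{\rm good}\big(\mu(y)-\mu(y+z)\big)_+^2\,dy&\lesssim\sum_i\mu_i\int_{E_i}\big(\sqrt\mu-\sqrt{\mu_i}\big)^2\\&\lesssim\sum_i\mu_i^2|E_i|\,\bar d(y_i')^2\lesssim\int\mu^2(\bar d^{\,2}+r).\end{aligned}$$

The remaining points contribute at most $\int\mu^2\bar d^{\,2}$. Add the same estimate for $-z$. ∎

### 4.3. Nearly optimal flows

Fix a smooth radial probability density $\psi$ supported in the unit ball of $\mathbb R^{1+D}$, with $0\le\widehat\psi\le1$. A convolution square has this property. Let $\psi_\varepsilon$ be its rescaling. Fields on $Q$ are extended by zero.

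The next statement allows signed densities and quadrature errors.

**Proposition 4.10.** *Let $0<\delta\le1/16$, $\varepsilon=\sqrt\delta$ and $R\ge1$. Let $u=(\rho,m)\in\mathcal C(\rho_0',\rho_1')$, where the $\rho_i'$ are probability densities on $\Omega$, and let $\bar u\in L^1(Q)$. Suppose that*

$$W_1(\rho_i',\rho_i)\le R\delta,\qquad\|(u-\bar u)*\psi_\varepsilon\|_1\le R\delta.$$

*For a suitable $C_1=C_1(D,K)$, the number*

$$G=\int_QL_V(\bar u)-\mathcal Y^*+C_1R\delta$$

*is at least $\delta$, and both inequalities (4.1) hold with this $G$.*

*Proof.* **Step 1: extension and decomposition.** For $t\notin[0,1]$, extend $u$ by the optimal flow, continued along the straight lines $X_tx$. At $t=0,1$, add spatial fluxes of mass at most $R\delta$ that connect $\rho_i$ and $\rho_i'$. The result is divergence free. Let $\tilde u$ be its convolution with $\psi_\varepsilon$, restricted to $-\varepsilon\le t\le1+\varepsilon$.

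Each time slice of the continuation has cost $\mathcal Y^*$. Sublinearity of $L_V$ and evenness of $\psi$ give

$$\int L_V(\tilde u)\le\int_QL_V(\bar u)+2\varepsilon\mathcal Y^*+CR\delta.\tag{4.13}$$

Let $x\sim\rho_0$ and $(s,z)\sim\psi_\varepsilon$ be independent. The end values of $\tilde u$ are the laws of $X_{s-\varepsilon}x+z$ and $X_{s+1+\varepsilon}x+z$. We call this pair the reference coupling. Its displacement is $(1+2\varepsilon)(Tx-x)$.

The two points are within $C\varepsilon$ of $x$ and $Tx$. Expanding $\varphi$ at $x$ and $\varphi^*$ at $Tx$, and using the integral bound in (2.4), shows that their mean Fenchel gap is $O(\varepsilon^2)$.

Decompose $\tilde u=c+\mathbb E[\gamma]$. The curve $\gamma=(\tau,X)$ joins $(-\varepsilon,x)$ to $(1+\varepsilon,y)$, where $x,y$ now denote its random endpoints. Put

$$\bar v=\frac{y-x}{1+2\varepsilon},\qquad g_\gamma=\int L_V(\gamma')-\frac{|y-x|^2}{2(1+2\varepsilon)}.$$

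We have $|\bar v|\le V-1$. In (3.1), first take $|q-\bar v|=s\le1$ with $p=-|q|^2/2$, and then take $(p,q)=(-V^2/2,\bar v)$. This gives

$$g_\gamma\ge s\int|dX-\bar v\,d\tau|-s^2,\qquad g_\gamma\ge\int(d\tau)_-.\tag{4.14}$$

In particular $\int|dX-\bar v\,d\tau|\lesssim\sqrt{g_\gamma}+g_\gamma$. The same choices with $\bar v=0$, together with $\int c=0$, give $|c|(\mathbb R^{1+D})\lesssim\int L_V(c)$.

The pair $(x,y)$ has the same marginals as the reference coupling. The difference of their means of $|y-x|^2/2$ therefore equals the difference of their means of $\Gamma$. With (4.13), this gives

$$\int L_V(c)+\mathbb Eg_\gamma+\frac{\mathbb E\Gamma(x,y)}{1+2\varepsilon}\le\int_QL_V(\bar u)-\mathcal Y^*+CR\delta.$$

Choose $C_1$ so that the right side is at most $G-\delta$. Then $G\ge\delta$. We may assume $G\le1$, since (4.1) is trivial otherwise.

**Step 2: comparison with an optimal trajectory.** By gluing, we may add a random variable $x^\circ\sim\rho_0$ with $|x-x^\circ|\le C\varepsilon$. Put $\Gamma^\circ=\Gamma(x^\circ,y)$. Convexity gives

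$$\Gamma^\circ\le\Gamma(x,y)+C\varepsilon|y-Tx^\circ|.$$

Apply (2.4), first with $s=2C\varepsilon$ and then with $s=\sqrt G$. We find

$$\mathbb E\Gamma^\circ\lesssim G,\qquad\mathbb E|y-Tx^\circ|\lesssim\sqrt G.\tag{4.15}$$

Let $Y_t$ be the position of $\gamma$ when it first reaches time $t$. Put $Y_t^*=X_tx^\circ$ and $v^\circ=Tx^\circ-x^\circ$. All positions are bounded, so (4.14) implies

$$|Y_t-Y_t^*|\lesssim\sqrt{g_\gamma}+\varepsilon+t|y-Tx^\circ|.\tag{4.16}$$

For any bounded Borel vector field $B$ supported in $0\le t\le1$, we have

$$\int B\cdot\tilde u=\mathbb E\int_0^1B(t,Y_t)\cdot(1,v^\circ)\,dt+O\big(\|B\|_\infty\sqrt G\big).\tag{4.17}$$

To verify this, discard $c$ and replace $dX$ by $v^\circ d\tau$, using (4.14) and (4.15). Then replace $d\tau$ by the differential of the running maximum of $\tau$. The last change has total variation $2\int(d\tau)_-$.

**Step 3: a test function at one time.** Fix $t\le1/2$ and $r=r_j\le1$. Put $\ell=r\sqrt\vartheta/8$ and $\mu=\rho_t^*$. Let $\zeta_t\ge0$ be a spatial mollification of $\mu$ at scale $\ell$, and set

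$$o(y)^2=|B_{2\ell}|^{-1}\int_{B_{2\ell}}|\mu(y+z)-\mu(y)|^2\,dz.$$

Lemma 4.9 gives $\|o\|_2^2\lesssim\mathcal E_t(r)$. Moreover $|\zeta_t-\mu|\lesssim o$, and $|\nabla\zeta_t|\lesssim o(y)/\ell$ on $B_\ell(y)$.

Put $n=\min(1,|Y_t-Y_t^*|/\ell)$. Use the gradient bound when $n<1$, and $\zeta_t\ge0$ when $n=1$. Both cases give

$$\big(\zeta_t(Y_t^*)-\zeta_t(Y_t)\big)_+\lesssim o(Y_t^*)\,n+\mu(Y_t^*)\,n^2\lesssim\frac{o^2}{\mu}(Y_t^*)+\mu(Y_t^*)\,n^2.$$

The first term has mean at most $\|o\|_2^2$, because $Y_t^*$ has density $\mu$. The event $j<J(x^\circ)$ contributes at most $\mathcal E_t(r)$ to the mean of the second.

On the complementary event, put $b=\min(t|y-Tx^\circ|,\ell)$. Take $k$ in the direction $y-Tx^\circ$, with length $b/(2\|A_t\|)$. Since $\|A_t\|^2\ge4\vartheta\|A\|$, (4.6) applies at $x^\circ$. Together with (2.3), it gives

$$t\Gamma^\circ\ge b|k|-\|A_t\||k|^2=\frac{b^2}{4\|A_t\|}.$$

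By (2.2), $\mu(Y_t^*)b^2\lesssim\Gamma^\circ$. In other words, the map is unstable only where the interpolating density is proportionally small. Combining this with (4.15) and (4.16), we obtain

$$\|\zeta_t-\rho_t^*\|_2^2+\mathbb E\big(\zeta_t(Y_t^*)-\zeta_t(Y_t)\big)_+\lesssim\mathcal E_t(r)+\frac G{r^2t}.\tag{4.18}$$

**Step 4: integration in time.** Insert (4.11) in (4.18), and choose $r=r(t)$ among the powers of $\kappa$ to balance the two terms. The resulting bounds are

$$\Big(\frac G{t^{p+1}}\Big)^{1/3}\ \ (D\le2),\qquad\Big(\frac G{t^{2p+1}}\Big)^{1/3}\ \ (D=3),\qquad\Big(\frac Gt\Big)^{1/(3+p)}\ \ (D\ge4).$$

If the bound exceeds one, or if $t<\varepsilon$, take $\zeta_t=0$ instead. The left side of (4.18) is then $O(1)$.

The three time integrals are $O(G^{1/3})$, $O(G^{1/(2p+1)})$ and $O(G^{1/(3+p)})$. Each is $O(G^\alpha)$ when $p$ is close enough to one.

We also have $v(t,Y_t^*)=v^\circ$. The Lipschitz bound on $v$ and (4.16) give

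$$\int_0^{1/2}\mathbb E|v(t,Y_t)-v^\circ|\,dt\lesssim\int_0^{1/2}\min(1,\sqrt G/t)\,dt\lesssim G^\alpha.$$

Apply (4.17) on $t\le1/2$ to $B=(\zeta,0)$ and to $B=(0,\zeta v)$. In the second case the leading term carries the factor $|v^\circ|^2\ge0$, so the one-sided bound (4.18) suffices. Treat $t\ge1/2$ by reversing time and exchanging the marginals.

On the support of $\zeta$, the field $\tilde u$ equals $(\rho^\varepsilon,m^\varepsilon):=u*\psi_\varepsilon$. We have proved

$$\begin{aligned}\|\zeta-\rho^*\|_2^2&\le CG^\alpha,&\langle\zeta,\rho^*-\rho^\varepsilon\rangle&\le CG^\alpha,\\ \|\zeta v-m^*\|_2^2&\le CG^\alpha,&\langle\zeta v,m^*-m^\varepsilon\rangle&\le CG^\alpha.\end{aligned}$$

The first line gives $\langle\rho^*,\rho^*-\rho^\varepsilon\rangle\le\frac14\|\rho^\varepsilon-\rho^*\|_2^2+CG^\alpha$. Expanding the square,

$$\|\rho^\varepsilon-\rho^*\|_2^2\le2\big(\|\rho^\varepsilon\|_2^2-\|\rho^*\|_2^2\big)+CG^\alpha.$$

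We may assume $\rho\in L^2$. Plancherel's theorem and $0\le\widehat\psi\le1$ give $\|\rho-\rho^\varepsilon\|_2^2\le\|\rho\|_2^2-\|\rho^\varepsilon\|_2^2$. The triangle inequality now yields (4.1) for $\rho$. The proof for $m$ is the same. ∎

**Proof of Theorem 4.3.** Apply Proposition 4.10 with $\bar u=u$ and $R=1$. Use $L_V\le L$ and let $\delta\to0$. ∎

### 4.4. The discrete problem

**Lemma 4.11.** *If $h\le\delta\le1/16$, there is $U^c\in\mathcal C_h$ such that*

$$\int_QL_V(\bar u_{U^c})\le\mathcal Y^*+C\delta,\qquad\|U^c\|^2\le\|u^*\|_2^2+C\sqrt\delta.$$

*Proof.* Put $\varepsilon=\sqrt\delta$. Continue $u^*$ along straight lines, convolve with $\psi_\varepsilon$, and restrict to $0\le t\le1$. Call the result $\tilde u=(\tilde\rho,\tilde m)$. Jensen's inequality gives $\int L_V(\tilde u)\le\mathcal Y^*$.

The continued flow has mass $O(\varepsilon^{D+1})$ in every ball of radius $\varepsilon$ centered at a time in $[0,1]$. Hence $|D^n\tilde u|\lesssim\varepsilon^{-n}$ for $n=0,1,2$.

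We next restore the initial value. Define

$$b(x,a)=\rho_0(x)\int\psi_\varepsilon\big(s,a-s(Tx-x)\big)\,ds,\qquad Z(y)=\int_0^1\!\!\int a\,b(y-sa,a)\,da\,ds.$$

Then $\rho_0(y)=\int b(y,a)\,da$ and $\tilde\rho(0,y)=\int b(y-a,a)\,da$. It follows that

$$\operatorname{div}Z=\rho_0-\tilde\rho(0).$$

The function $b$ is even in $a$ and vanishes for $|a|>C\varepsilon$. Since $\rho_0$ and $T$ are locally bounded BV functions, $b(\cdot,a)$ has $L^\infty$ and BV norms $O(\varepsilon^{-D})$. Therefore

$$\|\rho_0-\tilde\rho(0)\|_1+\|Z\|_\infty+|DZ|(\mathbb R^D)\lesssim\varepsilon,\qquad\|Z\|_1\lesssim\varepsilon^2.$$

For the last bound, subtract $\int a\,b(y,a)\,da=0$ from the definition of $Z$. The substitution $x=y-sa$ shows that $Z$ is continuous.

With $\chi(t)=(1-t/\varepsilon)_+$, add to $\tilde u$ the divergence-free field

$$\big(\chi\,(\rho_0-\tilde\rho(0)),\ -\chi'Z\big),$$

and add the analogous field at $t=1$. Fold the sum into $\Omega$ by reflections across its faces. This gives zero normal flux and does not increase the $L_V$ cost. Let $U^c$ consist of the face averages of the folded field. By the divergence theorem, $U^c\in\mathcal C_h$.

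The face averages of the corrections are bounded, and they are supported in time layers of width $O(\varepsilon)$. By the BV trace inequality, their volume-weighted $\ell^1$ norm is

$$O\big(\varepsilon^2+\|Z\|_1+h|DZ|(\mathbb R^D)\big)=O(\delta).$$

For the smooth part, the mean of two opposite face averages differs from the box average by $O(h^2/\varepsilon^2)=O(\delta)$. Jensen's inequality and the Lipschitz bound for $L_V$ now give the first assertion.

The folded field is bounded, and it equals $u^**\psi_\varepsilon$ outside a layer of width $O(\varepsilon)$ along $\partial Q$. Taking face averages changes its squared norm by $O(\varepsilon+h/\varepsilon)$. This gives the second assertion. ∎

**Proof of Theorem 4.2.** We first check that Proposition 4.10 applies to $(u_U,\bar u_U)$ for every $U\in\mathcal C_h$, with $R=C(1+\|U\|)$. Cell averaging moves each marginal by $O(h)$ in $W_1$.

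The $d$-th component of $u_U-\bar u_U$ is a sum $\sum_fU_f\chi_f$ over faces. For an interior face, $\chi_f$ is a hat function minus $1/2$ on the two adjacent boxes. It is even about the face and has mean zero in direction $d$. Hence

$$\|\chi_f*\psi_\varepsilon\|_1\lesssim\frac{h^2}{\varepsilon^2}\prod_d\Delta_d.$$

The faces at $t=0,1$ contribute $O(h)$ in total. Thus $\|(u_U-\bar u_U)*\psi_\varepsilon\|_1\lesssim\delta(1+\|U\|)$, as required.

Now suppose that $U\in\mathcal C_h$ satisfies

$$\mathcal F(U)\le\mathcal F(U^c)+C\delta.\tag{4.19}$$

Let $G\ge\delta$ be as in Proposition 4.10. Lemma 4.11, (3.2) and $\theta\sqrt\delta\le\delta$ give

$$G+\frac\theta2\big(\|u_U\|_2^2-\|u^*\|_2^2\big)\le C\delta\big(1+\|u_U\|_2\big).$$

Since $\theta\ge\delta$, this implies $\|u_U\|_2\lesssim1$, and so $\|U\|\lesssim1$. Adding the two inequalities (4.1) then gives

$$G+\frac\theta8\|u_U-u^*\|_2^2\le C\delta+C\delta^{1-\alpha}G^\alpha\le C\delta+\frac G2.$$

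Therefore $G\lesssim\delta$ and $\|u_U-u^*\|_2^2\lesssim\delta/\theta=\delta^\alpha$. Both conclusions of the theorem hold for such $U$.

The minimizer $U^\star$ satisfies (4.19), so $\|U^\star\|\lesssim1$. By (3.4), $\mathcal F(U^{(k)})-\mathcal F(U^\star)\lesssim1/(\delta k^2)$. Hence $U^{(k)}$ satisfies (4.19) for every $k\ge1/\delta$. ∎

## 5. Sharpness

A single jump in the data determines the continuous rates.

**Proposition 5.1.** *Let $D\ge1$ and $\rho_0=\rho_1=2\cdot1_{\{x_1<1/2\}}$ on $\Omega$. The density inequality in (4.1) fails for every $\alpha>1/3$. Moreover, $\|\rho^\lambda-\rho^*\|_2\ge c\lambda^{1/4}$ for small $\lambda$.*

*Proof.* Here $u^*=(\rho_0,0)$. Put $s=x_1-1/2$ and $a(t)=b\,t(1-t)$, with $b>0$ small. On $|s|<a(t)$, replace $u^*$ by

$$\rho=1-\frac sa,\qquad m=\frac{a'}2\Big(1-\frac{s^2}{a^2}\Big)e_1.$$

This flow is feasible. Its action is $O(b^3)$, and $\|\rho^*\|_2^2-\|\rho\|_2^2=2b/9$. So (4.1) forces $b\lesssim b^{3\alpha}$, that is, $\alpha\le1/3$.

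Let $G$ be the action of the minimizer of (1.1). Compare it with the flow above, taking $b$ to be a small multiple of $\sqrt\lambda$. This gives

$$G+c\lambda^{3/2}\le\frac\lambda2\big(\|\rho^*\|_2^2-\|\rho^\lambda\|_2^2\big)\le\lambda\langle\rho^*,\rho^*-\rho^\lambda\rangle=2\lambda\int_{Q\cap\{s>0\}}\rho^\lambda.$$

The strip $0<s<\ell$ contributes at most $\sqrt\ell\,\|\rho^\lambda-\rho^*\|_2$ to the last integral. The region $s\ge\ell$ contributes at most $2G/\ell^2$, because $W_2^2(\rho_0,\rho_t^\lambda)\le2G$. Taking $\ell=2\sqrt\lambda$ cancels $G$ and proves the lower bound. ∎

## 6. Conclusion

For bounded BV marginals on a cube, the staggered-grid FISTA iteration with the regularized objective of Section 3 approximates the optimal density and momentum in $L^2$ at an algebraic rate. No smoothness or positivity of the solution is assumed. In dimensions one and two, the underlying stability exponent $1/3$ and the vanishing congestion rate $\lambda^{1/4}$ are optimal.

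Three questions remain open here: the best exponent in $h$, whether the exponent $1/3$ holds for $D\ge3$, and the behavior of the unregularized discrete minimizers for this class of data.
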